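# A 55.7% Rule for Controlling Two-Candidate Log-Concave Elections Through Issue Significance

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker can sway an election by changing the weight that voters give to each issue. Finding the best change is NP-hard for specially constructed electorates. We determine how much of this protection remains in a classical spatial model: two candidates, Euclidean preferences, arbitrarily many issues, and a sufficiently large polynomial number of voters drawn from an unknown log-concave distribution. The answer is a sharp threshold at a vote share of about 55.7%. Under any efficiently optimizable convex constraint, if the attacker can obtain a fixed share above the threshold, then a randomized polynomial-time algorithm finds a winning manipulation. Below the threshold the task is hard: under linear constraints unless NP ⊆ BPP, and under a 4/3-norm budget unless the randomized Exponential Time Hypothesis fails. We find the corresponding threshold for every target share. For an attacker who is unconstrained, or who mixes a listed set of messages, the threshold falls to 50%, and the optimum can be approximated within any fixed additive error. The results also hold for logit and probit voters.

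## 1 INTRODUCTION

An election can be turned without changing a single opinion. It may be enough to change which issues people have in mind when they vote. Estornell et al. (2020) modeled this attack within the spatial theory of voting. Voters prefer the candidate who is nearer in a weighted distance, and an attacker changes the weights subject to a normed budget or to interval constraints. They proved that the attacker's problem is NP-hard even with two candidates, and gave algorithms for elections with very few voters or issues.

Such hardness results matter because they may protect elections (Bartholdi et al., 1992). However, the electorates in these reductions are built from gadgets, and many control problems become easy when preferences are single-peaked (Faliszewski et al., 2011). With many issues, the classical model of a cohesive electorate is a *log-concave* distribution of voters, the assumption behind the 64% rule of Caplin and Nalebuff (1991). It covers Gaussian electorates, uniform distributions on convex sets, and skewed distributions such as the exponential, with arbitrary correlations between issues.

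We ask how large a victory must be available in such an electorate before an attacker can efficiently find any victory at all. We consider two candidates who differ on every issue, Euclidean distances, and a sufficiently large polynomial number of sampled voters. Let $G$ be a standard normal variable and define

$$\Gamma(s)=\sup_{\sigma\ge0}\ \mathbb E\min\{1,\ s\,e^{\sigma G}\},\qquad \Gamma(1/2)\approx0.5569 .$$

We show that an attacker who could obtain a fixed share above $\Gamma(s)$ can obtain more than $s$ in randomized polynomial time. This holds under every efficiently optimizable convex constraint, without knowledge of the distribution. Under standard complexity assumptions, $\Gamma(s)$ cannot be lowered for any $s$. For winning a majority, the results are as follows.

| Constraint on the attacker | Threshold | Assumption for the lower bound |
|---|---|---|
| Linear inequalities | exactly $\Gamma(1/2)$ | NP ⊄ BPP |
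| Normed budget, $p=4/3$ | exactly $\Gamma(1/2)$ | randomized ETH |
| Any normed budget | at most $\Gamma(1/2)$ | |
| Intervals | above $1/2$, at most $\Gamma(1/2)$ | NP ⊄ BPP |
| None, or mixtures of listed messages | exactly $1/2$ | |

The constant has a simple explanation. Each weight vector produces a distribution of margins across voters. With polynomially many convex programs, an attacker can do as well as the optimal weights in the mean of this distribution and match all its cumulants from order three up to any fixed order. It can also keep the variance from being too large, but it cannot always make the variance large enough. Thus, all that it misses is independent Gaussian noise. Noise can help when margins are skewed, and it helps most when they are exponential.

The degrees of our polynomials, including the required number of voters, depend on the distance from the threshold. They come from a compactness argument and are not explicit. The results classify the complexity of control and do not provide a practical attack.

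**Related Work** Lu et al. (2019) introduced control by selecting issues, and Estornell et al. (2020) extended it to weights. Wu et al. (2022) study attacks on perceived candidate positions. The hardness results in these papers concern worst-case electorates. The mixture selection algorithms of Cheng et al. (2015) optimize similar objectives over the simplex, but relax each voter's threshold by an additive amount. We do not relax it.

For centrally symmetric log-concave distributions, the weights that win a given share above one half form a convex set (Lagoa et al., 2005). Our results therefore concern the effect of asymmetry. In learning theory, Klivans and Meka (2013) use moment matching under log-concave distributions, and Diakonikolas et al. (2021) find nearly optimal halfspaces under Gaussian marginals. Neither constrains the normal vector, and such constraints are the source of our threshold.

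Our running times use the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture by Bizeul et al. (2026), which builds on a criterion of Song and Zhang. See also Balasubramanian and Kasiviswanathan (2026). These are preprints. With the published bound of Klartag (2023) in their place, our algorithms run in quasi-polynomial time.

## 2 MODEL

There are voters $v_1,\dots,v_n\in\mathbb R^\ell$ and two candidates $c_1,c_2\in\mathbb R^\ell$ who differ on each of the $\ell$ issues. Issue significance is a vector $w$ in the simplex $\Delta=\{w\ge0:\sum_kw_k=1\}$. The distance from $v_j$ to $c_i$ is $(\sum_kw_k(c_{i,k}-v_{j,k})^2)^{1/2}$. The *preference vector* $a_j$ has entries

$$a_{j,k}=(c_{2,k}-v_{j,k})^2-(c_{1,k}-v_{j,k})^2 .$$

It is an invertible affine function of $v_j$, so log-concave positions correspond to log-concave preference vectors. Any preference vectors can be realized by taking $c_1=\mathbf 1$, $c_2=0$ and $v_j=(a_j+\mathbf 1)/2$.

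Let $\nu$ be the uniform distribution on $a_1,\dots,a_n$. The *margin* of a random voter is $Y_w=\langle w,a\rangle$, where $a\sim\nu$. The attacker favors $c_1$, whose share under deterministic voting is

$$F(w)=\mathbb P(Y_w\ge0).$$

The attacker chooses $w$ from a nonempty set $W\subseteq\Delta$, and we write $\mathrm{OPT}=\max_{w\in W}F(w)$. We consider the following forms of $W$.

1. **Normed Budget Constraint:** $\|w-w^0\|_p\le B$, where $w^0$ is the initial weight vector. The exponent is a fixed rational $p\ge1$ or $\infty$. Distances remain Euclidean for every $p$.
2. **Interval Constraint:** each $w_k$ lies in a given closed interval.
3. **Linear Constraint:** $w$ satisfies a given system of linear inequalities.
4. **Message Constraint:** $W$ is the convex hull of given vectors $w^1,\dots,w^N$, called messages.

The last form includes the unconstrained attacker, whose messages are the single issues. It also includes intervals that impose only lower bounds.

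We call a compact convex set $W$ *efficiently optimizable* if efficiently computable Lipschitz convex functions can be minimized over it in time polynomial in the input size and the number of bits of accuracy. All four forms qualify, by the ellipsoid method (Grötschel et al., 1988).

Throughout, a log-concave distribution has a density whose logarithm is concave. It is *isotropic* if it has mean zero and identity covariance. An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We use four known facts.

- **(F1)** Surjective linear images and convolutions preserve log-concavity, and a log-concave variable has a log-concave survival function (see Lovász and Vempala, 2007).
- **(F2)** An isotropic log-concave variable $Z\in\mathbb R$ has density at most $1$, and $\mathbb P(|Z|\ge t)\le e^{1-t}$. In $\mathbb R^\ell$, an isotropic log-concave density is at least $2^{-O(\ell)}$ on the ball of radius $1/9$ (Lovász and Vempala, 2007).
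- **(F3)** Under a log-concave distribution, every polynomial $P$ of degree at most $r$ satisfies $\mathbb EP^4\le 2^{O(r)}(\mathbb EP^2)^2$ (Carbery and Wright, 2001).
- **(F4)** There is an absolute constant $K$ such that $\operatorname{Var}P(Z)\le K\,\mathbb E\|\nabla P(Z)\|^2$ for every isotropic log-concave vector $Z$ and every polynomial $P$ (Bizeul et al., 2026, Theorem 1.1). Klartag (2023) gives $K=O(\log\ell)$.

The next definition lists the properties of a large sample that we need.

**Definition 1.** A distribution $\nu$ is *$(r,C)$-dominated* by $\mu$ if $\mathbb E_\nu P^2\le C\,\mathbb E_\mu P^2$ for all polynomials $P$ of degree at most $r$. An electorate is *$r$-typical* if there is a log-concave $\mu$ such that $\nu$ is $(r,2)$-dominated by $\mu$ and $|\nu(H)-\mu(H)|\le1/r$ for every halfspace $H$.

**Lemma 1.** *For each $r$ there is a constant $C_r$ such that $n\ge C_r\ell^{2r}$ independent draws from any log-concave distribution form an $r$-typical electorate with probability at least $0.99$.*

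*Proof.* The definition is affinely invariant, so take $\mu$ isotropic. Choose a basis of the polynomials of degree at most $r$ that is orthonormal under $\mu$. It has at most $(\ell+1)^r$ elements. By (F3), its empirical Gram matrix has expected squared Frobenius distance at most $2^{O(r)}(\ell+1)^{2r}/n$ from the identity. By Markov's inequality, its norm is at most $3/2$ with probability $0.995$. Halfspaces have VC dimension $\ell+1$, so with probability $0.995$ all their masses are correct within $1/(2r)$. ∎

The slack in this proof permits rounding. By (F2), the basis polynomials have coefficients of size $2^{\mathrm{poly}(\ell)}$, and a slab has mass at most its width. Hence polynomially many bits of precision in isotropic coordinates suffice.

## 3 DETERMINISTIC VOTING

We first describe the threshold. For $s\in(0,1)$ put $t=\ln(1/s)$, and let $\xi$ be a standard exponential variable independent of $G$. Define

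$$g_s(\sigma)=\mathbb P(\xi-t+\sigma G\ge0)=\mathbb E\min\{1,se^{\sigma G}\}.\tag{1}$$

Then $g_s(0)=s$ and $\Gamma(s)=\sup_\sigma g_s(\sigma)$. For $s'\ge s$ we have $\Gamma(s)\le\Gamma(s')\le(s'/s)\Gamma(s)$, so $\Gamma$ is continuous.

For $\sigma>0$, we have $g_s'(\sigma)=s\,\mathbb E[Ge^{\sigma G}\mathbf 1_{\sigma G<t}]$. This has the same sign as

$$\int_0^\infty y\,\big(e^y\mathbf 1_{y<t}-e^{-y}\big)\,e^{(t^2-y^2)/(2\sigma^2)}\,dy .$$

The integrand is strictly decreasing in $\sigma$ for each positive $y\ne t$. Thus $g_s'$ vanishes at most once, and can only change sign from positive to negative. With $\Phi$ the normal distribution function,

$$g_s(\sigma)=\Phi(-t/\sigma)+se^{\sigma^2/2}\,\Phi(t/\sigma-\sigma).$$

Numerically, $g_{1/2}$ peaks at $\sigma\approx0.98$ with value $0.5569\ldots$

The exponential distribution is extremal in the following sense.

**Lemma 2.** *Let $Z$ be a log-concave variable independent of $G$, with $\mathbb P(Z\ge0)\le s$ for some $s\in(0,1)$. Then $\mathbb P(Z+\tau G\ge0)\le\Gamma(s)$ for every $\tau\ge0$.*

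*Proof.* By shifting $Z$ upward we may assume $\mathbb P(Z\ge0)=s$. The function $\ln\mathbb P(Z\ge y)$ is concave, nonincreasing, and finite near $y=0$. A supporting line at $0$ gives $\lambda\ge0$ with $\mathbb P(Z\ge y)\le\min\{1,se^{-\lambda y}\}$ for all $y$. Substituting $y=-\tau G$ and averaging gives the bound $g_s(\lambda\tau)$. ∎

### 3.1 HARDNESS OF CONTROL BELOW THE THRESHOLD

We state the lower bounds as decision problems. They apply to finding a manipulation as well, since a proposed weight vector can be evaluated. The randomized Exponential Time Hypothesis (ETH) asserts that 3-SAT has no bounded-error algorithm with running time subexponential in the number of variables.

**Theorem 1.** *Fix $s\in(0,1)$, $\alpha\in[s,\Gamma(s))$ and $r$. No randomized polynomial-time algorithm distinguishes $\mathrm{OPT}\ge\alpha$ from $\mathrm{OPT}<s$ in $r$-typical electorates*

*(a) under the linear constraint, unless NP ⊆ BPP;*

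*(b) under the normed budget constraint with $p=4/3$, unless randomized ETH fails.*

*Proof.* We reduce from an intermediate problem, *$\gamma$-Variance*. Its input is a set $W$ and a matrix $A$. In a yes-instance, some $w\in W$ has $\|Aw\|=1$. In a no-instance, every $w\in W$ has $\|Aw\|\le\gamma$.

By continuity, choose $s'<s$ and $\sigma_0>0$ with $g_{s'}(\sigma_0)>\alpha$. Then choose constants $\gamma,\zeta>0$ such that

$$g_{s'}>\alpha\ \text{ on }[\sigma_0,\sigma_0+\zeta],\qquad g_{s'}<s\ \text{ on }[0,\gamma\sigma_0+\zeta].\tag{2}$$

Let $\mu$ be the distribution of

$$a=(\xi+\ln s')\,\mathbf 1+\sigma_0A^{\mathsf T}G_1+\zeta G_2,$$

where $G_1,G_2$ are standard Gaussian vectors and $\xi,G_1,G_2$ are independent. It is log-concave by (F1). Since the weights sum to one, (1) gives

$$\mathbb P_\mu(\langle w,a\rangle\ge0)=g_{s'}\Big(\sqrt{\sigma_0^2\|Aw\|^2+\zeta^2\|w\|^2}\Big).$$

We have $\|w\|\le1$. By (2), the maximum of this share over $W$ exceeds $\alpha$ by a constant in a yes-instance, and is below $s$ by a constant in a no-instance. Increase $r$ until $1/r$ is smaller than both constants, and sample the electorate using Lemma 1. It remains to show that $\gamma$-Variance is hard for every fixed $\gamma>0$.

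*Linear constraints.* We use a quadratic encoding of constraint satisfaction, as in Bellare and Rogaway (1995) and Brieden (2002). By the PCP theorem and parallel repetition (Raz, 1998), the following problem is NP-hard over a fixed alphabet. Given a graph with edge set $\mathcal E$ and a set of allowed label pairs for each edge, decide whether some vertex labeling satisfies all edges or every labeling satisfies at most $\gamma^2|\mathcal E|$ edges.

Create an issue $(e,i,j)$ for each edge $e$ and each pair $(i,j)$ allowed on it. Write $x=|\mathcal E|w$. Require that $x_{e,\cdot,\cdot}$ be a probability distribution for each $e$, and that all edges at a vertex $y$ induce the same marginal $\pi_y$ on its label. These linear constraints define $W$. If $W$ is empty, which linear programming detects, there is no satisfying labeling. Put $A=|\mathcal E|^{1/2}I$.

A satisfying labeling gives $\|Aw\|=1$. In general, $x_{e,i,j}\le\min\{\pi_y(i),\pi_z(j)\}$ for $e=yz$, so

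$$\|Aw\|^2=\frac1{|\mathcal E|}\sum_{e,i,j}x_{e,i,j}^2\le\frac1{|\mathcal E|}\sum_{e=yz}\ \sum_{(i,j)\text{ allowed}}\pi_y(i)\pi_z(j).$$

The right side is the expected fraction of edges satisfied by labels drawn independently from the marginals. It is at most $\gamma^2$ in a no-instance.

*Normed budgets.* Barak et al. (2012) show that a polynomial-time constant-factor approximation to the $2\to4$ norm of a matrix would solve 3-SAT in subexponential time. By duality, the same holds for the $4/3\to2$ norm. Trying polynomially many scalings shows that, under randomized ETH, it is hard to distinguish $\|A_0\|_{4/3\to2}\ge1$ from $\|A_0\|_{4/3\to2}\le\gamma$.

Let $A_0$ have $q$ columns. Take $2q$ issues, uniform initial weights $w^0$, budget $B=1/(2q)$, and

$$A=\frac{1}{2^{1/4}B}\,[A_0,\ -A_0].$$

Then $Aw^0=0$. A perturbation $(x^+,x^-)$ within budget has $\|x^+-x^-\|_{4/3}\le2^{1/4}B$. Every difference of at most this norm is attained with $x^-=-x^+$. Such a perturbation sums to zero and keeps all weights nonnegative. Hence $\|Aw\|$ ranges over exactly $[0,\|A_0\|_{4/3\to2}]$ on $W$. ∎

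The same construction shows that the threshold for intervals is strictly above one half.

**Theorem 2.** *There is $\alpha>1/2$ such that, for every fixed $r$, no randomized polynomial-time algorithm distinguishes $\mathrm{OPT}\ge\alpha$ from $\mathrm{OPT}<1/2$ in $r$-typical electorates under the interval constraint, unless NP ⊆ BPP.*

*Proof.* For an absolute constant $\gamma<1$, it is NP-hard to distinguish graphs with a cut of size at least $k$ from graphs with no cut larger than $\gamma^2k$ (Håstad, 2001). For a graph on $q$ vertices, take $2q$ issues, each with interval $[0,1/q]$. Identify the first $q$ issues with the vertices, and choose $A$ so that

$$\|Aw\|^2=\frac{q^2}{k}\sum_{ij\in\mathcal E}(w_i-w_j)^2 .$$

The first $q$ weights range freely over their box, because the others can absorb the remaining weight. By convexity, the maximum of $\|Aw\|^2$ is the maximum cut divided by $k$. Its minimum is zero. Thus $\gamma$-Variance is NP-hard for this $\gamma$.

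Choose $s'<1/2$ with $\Gamma(s')>1/2$. The function $g_{s'}$ increases strictly through $1/2$ at its first crossing $\sigma_1$. Choose $\sigma_0$ slightly above $\sigma_1$, so that $\gamma\sigma_0<\sigma_1$ and $g_{s'}(\sigma_0)>1/2$. Then (2) holds with $s=1/2$, some $\alpha>1/2$ and a small $\zeta$. The reduction in Theorem 1 now applies. ∎

### 3.2 TRACTABILITY ABOVE THE THRESHOLD

We now show that the difficulty of increasing the variance is the only obstacle. Write $\kappa_k(U)$ for the $k$th cumulant of $U$. Adding an independent centered Gaussian changes $\kappa_2$ and no other cumulant. The next lemma shows that finitely many cumulants determine a vote share approximately.

**Lemma 3.** *For all $C\ge1$ and $\varepsilon>0$ there are $r\ge\max\{3,1/\varepsilon\}$ and $\delta\in(0,1)$ with the following property. Let $Y$ be a real variable that is $(r,C)$-dominated by an isotropic log-concave variable. Then:*

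*(a) $\operatorname{Var}Y\ge\delta$.*

*(b) Let $U=(Y-\mathbb EY)/\sqrt{\operatorname{Var}Y}$. If a variable $U'$ satisfies $|\kappa_k(U')-\kappa_k(U)|\le\delta$ for $1\le k\le r$, then $|\mathbb P(U'\ge t)-\mathbb P(U\ge t)|\le\varepsilon$ for all $t$.*

*Proof.* Suppose not. For every large $i$, take a counterexample $Y_i$ with $r=i$ and $\delta=1/i$, dominated by $Z_i$. By (F2) and domination, each fixed moment of $Y_i$ and $Z_i$ is eventually bounded. Along a subsequence, $Y_i\to Y$ and $Z_i\to Z$ in distribution and in all moments. The variable $Z$ has no atoms and has exponential tails. Also, $\mathbb EP(Y)^2\le C\,\mathbb EP(Z)^2$ for every polynomial $P$. Taking monomials shows that $Y$ has a finite exponential moment, so it is determined by its moments.

Next we show that $Y$ has no atoms. Fix $t$, and add a unit mass at $t$ to the law of $Z$. This measure has a finite exponential moment, so polynomials are dense in its $L^2$ space. Choose polynomials $P_j$ converging to the indicator of $\{t\}$. Then $P_j(t)\to1$, while

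$$\mathbb P(Y=t)\,P_j(t)^2\le C\,\mathbb EP_j(Z)^2\to0 .$$

In particular $\operatorname{Var}Y>0$, so (a) holds for large $i$. Hence (b) fails for some $U_i'$. Let $U_i$ and $U$ be the standardizations of $Y_i$ and $Y$. All cumulants, and therefore all moments, of both $U_i$ and $U_i'$ converge to those of $U$. Both sequences thus converge in distribution to $U$. Since $U$ has no atoms, their distribution functions converge uniformly, a contradiction. ∎

Fix $C$ and $\varepsilon$, take $r$ and $\delta$ from Lemma 3, and suppose that $\nu$ is $(r,C)$-dominated by a log-concave $\mu$. Let $\bar a$ and $\Sigma$ be the mean and covariance of $\nu$. By Lemma 3(a), $\Sigma$ is nonsingular. Put

$$X=\Sigma^{-1/2}(a-\bar a),\qquad b(w)=\langle w,\bar a\rangle,\qquad u(w)=\Sigma^{1/2}w .$$

Then $Y_w=b(w)+\langle u(w),X\rangle$ has mean $b(w)$ and standard deviation $\|u(w)\|$.

Let $T_k$ be the symmetric cumulant tensor of $X$, so that $\kappa_k(\langle x,X\rangle)=T_k(x,\dots,x)$. For $3\le k\le r$, insert $x$ in the first slot of $T_k$ and arrange the result as an $\ell\times\ell^{k-2}$ matrix. Let $M(x)$ be the block-diagonal matrix with these blocks. The map $M$ is linear and can be computed from the electorate. Define the seminorm $\|x\|_M=\|M(x)\|$. Replacing one argument at a time gives

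$$|T_k(x,\dots,x)-T_k(y,\dots,y)|\le k2^{k-1}\|x-y\|_M\quad\text{if }\|x\|,\|y\|\le2.\tag{3}$$

The next lemma bounds $M$ independently of the number of issues. For log-concave distributions themselves, its first inequality follows from the cumulant bound of Bizeul et al. (2026), who also work with exponential tilts.

**Lemma 4.** *There is $\Lambda=O_{C,\varepsilon}(K^{r/2})$ such that, for every $x$ and every orthonormal family $(e_i)$,*

$$\|M(x)\|_F\le\Lambda\|x\|,\quad\Big\|\sum_iM(e_i)M(e_i)^{\mathsf T}\Big\|\le\Lambda^2,\quad\Big\|\sum_iM(e_i)^{\mathsf T}M(e_i)\Big\|\le\Lambda^2 .$$

*Proof.* For $1\le i<k$, the $i$th *flattening* of a $k$-tensor is its arrangement as an $\ell^i\times\ell^{k-i}$ matrix. Let $J_1,J_2$ be the first two flattenings of $T_k$. The $k$th block of $M(x)$ has Frobenius norm $\|J_1^{\mathsf T}x\|$. For a full orthonormal basis, the $k$th blocks of the two sums are $J_1J_1^{\mathsf T}$ and $J_2^{\mathsf T}J_2$. A smaller family only removes positive semidefinite terms. It therefore suffices to bound every flattening of $T_k$ by $O_{C,\varepsilon}(K^{k/2})$.

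Change coordinates so that $Z\sim\mu$ is isotropic, and let $V\sim\nu$. This changes $X$ only by an orthogonal map. Put $\psi(\theta)=\ln\mathbb Ee^{\langle\theta,Z\rangle}$. Define symmetric tensors $A_k(z)$, whose entries are polynomials of degree at most $k$, by

$$e^{\langle\theta,z\rangle-\psi(\theta)}=\sum_{k\ge0}\langle A_k(z),\theta^{\otimes k}\rangle .\tag{4}$$

Then $A_0=1$ and $\mathbb EA_k(Z)=0$ for $k\ge1$. Differentiating (4) in $z_j$ shows that

$$\partial_j\langle A_k(z),R\rangle=\langle A_{k-1}(z),R_j\rangle$$

for every symmetric tensor $R$, where $R_j$ is its slice with first index $j$. Since $\sum_j\|R_j\|_F^2=\|R\|_F^2$, applying (F4) $k$ times gives

$$\mathbb E\langle A_k(Z),R\rangle^2\le K^k\|R\|_F^2.\tag{5}$$

By symmetrization, (5) holds for every tensor $R$.

*Cumulants of $Z$.* Regard $A_i(Z)$ as a vector. By (5) and Cauchy–Schwarz, the matrix $H_{ij}=\mathbb E[A_i(Z)A_j(Z)^{\mathsf T}]$ has norm at most $K^{(i+j)/2}$. Multiplying two copies of (4) and taking expectations gives

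$$\psi(\theta+\phi)-\psi(\theta)-\psi(\phi)=\ln\Big(1+\sum_{i,j\ge1}(\theta^{\otimes i})^{\mathsf T}H_{ij}\,\phi^{\otimes j}\Big).$$

Compare the terms of degree $i\geq1$ in $\theta$ and $j\geq1$ in $\phi$, where $i+j=k$. On the left we obtain the $i$th flattening of the $k$th cumulant tensor of $Z$, divided by $i!\,j!$. On the right we obtain a linear combination of Kronecker products of the matrices $H_{i'j'}$, with coefficients depending only on $i$ and $j$. Each product has norm at most $K^{k/2}$. Tensor powers span the symmetric tensors, so the two matrices agree after orthogonal projection onto symmetric tensors on both sides. The flattening therefore has norm $O_k(K^{k/2})$.

*Cumulants of $V$.* Put $S_k=\mathbb EA_k(V)$. Domination and (5) give $\|S_k\|_F\le\sqrt C\,K^{k/2}$ for $k\le r$. By (4),

$$\ln\mathbb Ee^{\langle\theta,V\rangle}=\psi(\theta)+\ln\Big(1+\sum_{k\ge1}\langle S_k,\theta^{\otimes k}\rangle\Big).$$

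The $k$th cumulant tensors of $V$ and $Z$ thus differ by a fixed linear combination of symmetrized tensor products of the $S_i$. This difference has Frobenius norm $O_{C,k}(K^{k/2})$, which bounds each of its flattenings.

Finally, Lemma 3(a), applied in every direction, gives $\operatorname{Cov}V\succeq\delta I$. Standardizing $V$ multiplies the flattening norms by at most $\delta^{-k/2}$. ∎

Set $\eta=\delta/(3r2^r)$. The following conditions on $w$ are convex, because they bound the variance only from above.

**Definition 2.** Let $w^*\in W$ and $\sigma=\|u(w^*)\|$. A vector $w\in W$ is a *surrogate* for $w^*$ if

$$b(w)\ge b(w^*)-2\eta\sigma,\qquad\|u(w)\|\le(1+3\eta)\sigma,\qquad\|u(w)-u(w^*)\|_M\le6\eta\sigma .$$

**Lemma 5.** *Let $w$ be a surrogate for $w^*$, and let $\tau^2=\max\{0,\sigma^2-\|u(w)\|^2\}$. With $G$ independent of the voter,*

$$\mathbb P(Y_w+\tau G\ge t)\ge\mathbb P(Y_{w^*}\ge t)-\varepsilon\qquad\text{for all }t .$$

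*Proof.* Put $U=\langle u(w^*),X\rangle/\sigma$ and $U'=(\langle u(w),X\rangle+\tau G)/\sigma-2\eta$. Their means differ by $2\eta$, and their variances differ by at most $7\eta$. By (3), their cumulants of orders $3$ through $r$ differ by at most $6\eta r2^{r-1}=\delta$. Domination passes to linear images, so Lemma 3(b) applies to $U$. The claim follows because $Y_{w^*}=b(w^*)+\sigma U$ and $Y_w+\tau G\ge b(w^*)+\sigma U'$. ∎

To find a surrogate, we guess a scale $\rho\approx\sigma$ and a vector $h$ close to $u(w^*)/\rho$ in the seminorm. We then solve

$$\text{maximize}_{\,w\in W}\ b(w)\quad\text{s.t.}\quad\|u(w)\|\le\rho,\quad\|u(w)-\rho h\|_M\le\eta\rho.\tag{6}$$

We allow additive error $\eta\rho$ in the objective and in the two displayed constraints, while keeping $w\in W$ exactly. This can be done in polynomial time by binary search on a target value $\beta$, at each step minimizing over $W$ the convex function

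$$\max\{\beta-b(w),\ \|u(w)\|-\rho,\ \|u(w)-\rho h\|_M-\eta\rho\}.$$

The tolerance also absorbs the rounding of square roots and Gaussian draws to polynomially many bits.

Let $D\le2r\ell^r$ be the number of rows plus the number of columns of $M$, and put $\lambda^2=8\Lambda^2\eta^{-2}\ln D$. On $\Delta$, the value $\|u(w)\|^2$ lies between $1/(\ell\|\Sigma^{-1}\|)$ and $\|\Sigma\|$. A geometric grid of ratio $1+\eta$ covering the possible values of $\|u(w)\|$ therefore has polynomial size.

> **Algorithm 1: Searching for a surrogate**
>
> 1. For each scale $\rho$ in the grid, repeat $\lceil4D^{4\Lambda^2/\eta^2}\rceil$ times:
>    - draw $h\sim\mathcal N(0,\lambda^{-2}I)$;
>    - solve Program (6) within the stated tolerance, and store the solution if one is found.
> 2. Return the stored vector with the largest vote share.

**Lemma 6.** *Algorithm 1 runs in polynomial time. For each $w^*\in W$, it stores a surrogate for $w^*$ with probability at least $2/3$.*

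*Proof.* The time bound holds because $r$, $\Lambda$ and $\eta$ are constants. For the probability bound we use the Gaussian shift argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991).

For matrices $B_i$ with $D$ rows and columns in total and independent standard normals $G_i$, we have

$$\mathbb E\Big\|\sum_iG_iB_i\Big\|\le\sqrt{2v\ln D},\qquad v=\max\Big\{\Big\|\sum_iB_iB_i^{\mathsf T}\Big\|,\ \Big\|\sum_iB_i^{\mathsf T}B_i\Big\|\Big\}$$

(Tropp, 2015, Theorem 4.1.1). Lemma 4 therefore gives $\mathbb E\|h\|_M\le\Lambda\sqrt{2\ln D}/\lambda=\eta/2$. So the symmetric set $\mathcal B=\{x:\|x\|_M\le\eta\}$ contains $h$ with probability at least $1/2$. For $\|y\|\le1$, symmetry gives

$$\mathbb P(h\in y+\mathcal B)=e^{-\lambda^2\|y\|^2/2}\,\mathbb E\big[\cosh(\lambda^2\langle y,h\rangle)\mathbf 1_{h\in\mathcal B}\big]\ge\tfrac12D^{-4\Lambda^2/\eta^2}.$$

Consider a grid point $\rho\in[\sigma,(1+\eta)\sigma]$ and take $y=u(w^*)/\rho$. With probability at least $1-e^{-2}$, some draw makes $w^*$ feasible in (6). The solution stored for that draw satisfies

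$$b(w)\ge b(w^*)-\eta\rho,\qquad\|u(w)\|\le(1+\eta)\rho,\qquad\|u(w)-u(w^*)\|_M\le3\eta\rho .$$

It is a surrogate. ∎

We can now match the lower bound of Theorem 1.

**Theorem 3.** *Fix $s\in(0,1)$ and $\alpha>\Gamma(s)$. There are an integer $r$ and a randomized polynomial-time algorithm with the following guarantee. Given an $r$-typical electorate and an efficiently optimizable convex set $W$ with $\mathrm{OPT}\ge\alpha$, it returns $w\in W$ with $F(w)>s$, with probability at least $2/3$.*

*Proof.* Choose $\varepsilon>0$ with $s+\varepsilon<1$ and $\Gamma(s+\varepsilon)<\alpha-2\varepsilon$. Run Algorithm 1 with $C=2$. With probability at least $2/3$, it stores a surrogate $w$ for an optimal vector. By Lemma 5, $\mathbb P(Y_w+\tau G\ge0)\ge\alpha-\varepsilon$ for some $\tau\ge0$.

Let $Z=\langle w,z\rangle$, where $z$ is drawn from the log-concave distribution in Definition 1. Halfspace masses differ by at most $1/r\le\varepsilon$. Conditioning on $G$ gives

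$$\mathbb P(Z+\tau G\ge0)\ge\alpha-2\varepsilon>\Gamma(s+\varepsilon).$$

By Lemma 2, $\mathbb P(Z\ge0)>s+\varepsilon$. Hence $F(w)>s$. ∎

### 3.3 A TRACTABLE SPECIAL CASE

Under the message constraint, the attacker can recover the missing variance. The reason is that every mixture of messages behaves, after Gaussian noise is added, like a mixture of boundedly many messages.

The next lemma makes this precise. It resembles approximate Carathéodory theorems (Barman, 2015). Their errors scale with the lengths of the generators, which here can be arbitrarily large compared with $\sigma$. We use a maximum principle to obtain a relative error.

**Lemma 7.** *Let $W$ be the convex hull of the messages, and let $w^*\in W$. There is a mixture $w'$ of at most $L=\lfloor3\Lambda^4/\eta^4\rfloor+3$ messages such that $x=u(w')-u(w^*)$ satisfies*

$$b(w')=b(w^*),\qquad\langle x,u(w^*)\rangle=0,\qquad\|x\|_M\le\eta\|x\| .$$

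*Proof.* Use $x=u(w)-u(w^*)$ as coordinates on $W$. Define

$$Q(x)=\operatorname{tr}\big((M(x)M(x)^{\mathsf T})^2\big),\qquad\Psi(x)=\eta^4\|x\|^4-Q(x).$$

Let $w'$ maximize $\Psi$ over the points of $W$ that satisfy the two required equations. The point $w^*$ satisfies them and has $\Psi=0$. At the maximizer we therefore have $\|x\|_M^4\le Q(x)\le\eta^4\|x\|^4$. It remains to bound the number of messages.

For any $x$ and any unit vector $e$, write $M=M(x)$ and $E=M(e)$. The second derivative of $Q$ in direction $e$ is

$$2\|ME^{\mathsf T}+EM^{\mathsf T}\|_F^2+4\|M^{\mathsf T}E\|_F^2\le8\|ME^{\mathsf T}\|_F^2+4\|M^{\mathsf T}E\|_F^2 .$$

By Lemma 4, its sum over any orthonormal family is at most $12\Lambda^2\|M\|_F^2\le12\Lambda^4\|x\|^2$. The second derivative of $\|x\|^4$ in each unit direction is at least $4\|x\|^2$. On an affine subspace of dimension $q$, the Laplacian of $\Psi$ is thus at least

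$$(4q\eta^4-12\Lambda^4)\|x\|^2 .$$

If $q>3\Lambda^4/\eta^4$, this is positive except possibly at one point. Every spherical average then exceeds the value at its center, so $\Psi$ has no local maximum on the subspace.

The maximizer $w'$ lies in the relative interior of a face of $W$, say of dimension $d$. The two equations cut out an affine subspace of dimension at least $d-2$ in the affine hull of that face, and $w'$ is a local maximum on it. Hence $d\le3\Lambda^4/\eta^4+2$. By Carathéodory's theorem, $w'$ is a mixture of at most $d+1$ messages. ∎

**Theorem 4.** *Fix $\varepsilon>0$ and $C\ge1$. There are an integer $r$ and a randomized polynomial-time algorithm with the following guarantee. Given a message constraint and an electorate that is $(r,C)$-dominated by some log-concave distribution, it returns $w\in W$ with $F(w)\ge\mathrm{OPT}-\varepsilon$, with probability at least $2/3$.*

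*Proof.* Run Algorithm 1. For each stored vector and each set of at most $L$ messages, maximize $F$ exactly over their convex hull. Return the best vector found.

Each maximization takes polynomial time. The mixing coefficients range over a simplex of dimension at most $L$. The coefficients that win a given set of voters form a polytope. Its vertices are intersections of at most $L$ hyperplanes, chosen among the $n$ voter constraints and the facets of the simplex. We enumerate these intersections.

Let $w^*$ be optimal, with $\sigma=\|u(w^*)\|$, and suppose that a surrogate $\hat w$ has been stored. We show that one of the hulls searched contains a surrogate $w$ with $\|u(w)\|\ge\sigma$. Lemma 5 then applies with $\tau=0$ and proves the theorem.

If $\|u(\hat w)\|\ge\sigma$, take $w=\hat w$. Otherwise take $w'$ and $x$ from Lemma 7. Since $\|u(w')\|^2=\sigma^2+\|x\|^2$, there is $\theta\in(0,1]$ such that $w=(1-\theta)\hat w+\theta w'$ has $\|u(w)\|=\sigma$. By linearity, $b(w)\ge b(w^*)-2\eta\sigma$. Moreover,

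$$\theta\|x\|\le\theta\|u(w')\|\le\|u(w)\|+\|u(\hat w)\|\le2\sigma .$$

The same argument with $\|x\|\le\|u(w')\|$ and the triangle inequality gives

$$\|u(w)-u(w^*)\|_M\le\|u(\hat w)-u(w^*)\|_M+\eta\theta\|x\|\le4\eta\sigma+2\eta\sigma .$$

Here we take $\hat w$ to be the surrogate found in the proof of Lemma 6, for which the first term is at most $3\eta\rho\le4\eta\sigma$. Thus $w$ is a surrogate. ∎

Any subset containing a fraction $\beta$ of an $r$-typical electorate is $(r,2/\beta)$-dominated. Theorem 4 therefore still applies when an adversary decides who turns out, provided that a fixed fraction of the voters do.

## 4 STOCHASTIC VOTING

Suppose now that a voter with margin $y$ votes for $c_1$ with probability $f(y)$. The attacker maximizes the expected share $F_f(w)=\mathbb Ef(Y_w)$. Estornell et al. (2020) showed that this is tractable for linear $f$ and NP-hard for sigmoidal $f$. We consider any fixed $f$ that is the distribution function of a log-concave variable $N$. This includes logit and probit voting, and linear responses truncated to $[0,1]$.

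**Theorem 5.** *For every such $f$, Theorems 1–4 hold with $F_f$ in place of $F$, with the same function $\Gamma$.*

*Proof.* Take $N$ independent of everything else, so that $F_f(w)=\mathbb P(Y_w-N\ge0)$. By conditioning on $N$, the expected shares under an $r$-typical electorate and under its log-concave distribution differ by at most $1/r$.

For Theorems 1 and 2, multiply the preference vectors in the reduction by a large constant $R$. Before scaling, each margin under $\mu$ has density at most one, because it contains an independent exponential summand. After scaling, the stochastic and deterministic shares under $\mu$ differ by at most $\mathbb E\min\{1,|N|/R\}$, uniformly in $w$. For large $R$ this preserves the gaps in (2).

For the algorithms, approximate $f$ uniformly, to any desired constant accuracy, by a staircase

$$\tilde f(y)=\frac1q\sum_{i=1}^q\mathbf 1_{y\ge t_i}$$

with finitely many rational thresholds. We compare weight vectors using $F_{\tilde f}$.

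For Theorem 3, choose $s_1>s$ with $\Gamma(s_1)<\alpha$. Averaging Lemma 5 over $t=N$ shows that a surrogate $w$ for an optimal vector satisfies $\mathbb P(Y_w-N+\tau G\ge0)\ge\alpha-\varepsilon$. The variable $Z-N$ is log-concave by (F1). The earlier proof, with $Z-N$ in place of $Z$, gives $F_f(w)>s_1$. If the staircase error is below $(s_1-s)/2$, the returned vector has expected share above $s$.

For Theorem 4, the same averaging applies with $\tau=0$. We maximize $F_{\tilde f}$ over each hull by the same enumeration, using the $nq$ hyperplanes $\langle w,a_j\rangle=t_i$. Running the argument with a smaller $\varepsilon$ absorbs the staircase error. ∎

## 5 CONCLUSION

We determined how far computational hardness protects a large log-concave electorate, with two candidates and Euclidean preferences, from manipulation of issue significance. Under efficiently optimizable convex constraints, the protection ends once a share of about 55.7% is attainable. Under standard complexity assumptions, it can persist at every smaller winning share, for linear constraints and for a 4/3-norm budget. Against an unconstrained attacker, it ends at any fixed share above one half.

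Several questions remain. We have not located the exact threshold for intervals or for other budget norms, and our polynomial degrees are not explicit. With more candidates, the attacker must control correlations between several margins as well as their variances, and our arguments do not settle that case.
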